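# Momentum in Non-IID Federated Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning trains one model across clients whose data may differ arbitrarily. Cheng, Huang, Wu and Yuan (2024) proved that FedAvg with momentum converges at the rate $\sqrt{L\Delta\sigma^2/(NKR)}+L\Delta/R$ on smooth non-convex problems, with no bound on data heterogeneity and with a local learning rate that need not decay. Their proof couples three recursions for squared errors. This paper gives a shorter proof in which every quantity is measured in one norm over the whole run. The triangle inequality then bounds both the lag of the momentum and the client drift by fractions of the size of the server's steps, and the descent inequality absorbs them. The proof covers the entire original range of parameters, has explicit constants, and drops one condition on the local learning rate. The same argument gives the rate of SCAFFOLD with momentum under partial participation, with a larger local learning rate.

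## 1 Introduction

In federated learning (FL), clients keep their data and cooperate through a server. Communication is expensive, so FedAvg (McMahan et al., 2017) lets each client take several stochastic gradient steps per round. When the data are not iid, these steps pull the clients in different directions. Most analyses control this "client drift" by assuming that local and global gradients are uniformly close. SCAFFOLD (Karimireddy et al., 2020) corrects it with control variables instead.

Cheng et al. (2024) showed that momentum in the local steps is enough when all clients participate. Their main theorem gives the resulting method, FedAvg-M, the rate of minibatch SGD under smoothness and bounded variance alone. The range of local learning rates is an essential part of that theorem. As the local learning rate tends to zero, the method becomes minibatch SGD with momentum and the federated difficulty disappears. The theorem, however, permits a local learning rate independent of the number of rounds.

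The original proof uses five lemmas. It sets up one recursion for the momentum error, a second for the conditional means of the local steps, and a third for the growth of the local gradients. It then substitutes these into one another. We show that one estimate for the server and one for the clients suffice.

### 1.1 Main results and contributions

Let $M$ be the root-mean-square size of the server's directions over the run. Our proof compares every error with $M$.

When *all* clients participate:

- We prove Theorem 1 of Cheng et al. (2024) at full strength (Theorem 1 below). The proof is in Appendices A and B and relies on no result from that paper or from the FL literature.
- We obtain an explicit bound for every momentum coefficient, and we remove the restriction $\eta KL\lesssim(\beta^3NK)^{-1/4}$.

When $S$ of the $N$ clients participate:

- The same server estimate gives the rate of their Theorem 3, for SCAFFOLD-M (Theorem 2 below). The restriction $\eta KL\lesssim S^{1/2}/N$ is no longer needed.

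Table 1 compares the two proofs of the main theorem. We do not treat the variance-reduced variants of the two algorithms.

**Table 1.** The two proofs for FedAvg-M. Here $r$ counts rounds and $k$ counts local steps.

| Step | Cheng et al. (2024) | This paper |
|---|---|---|
| Momentum error | Squared recursion with tuned Young weights | Triangle inequality on an exact formula |
| Client drift | Recursion in $k$ for auxiliary conditional means, unrolled with $(1+2/k)^k\le e^2$ | One linear inequality |
| Local gradients | Recursion in $r$, unrolled with $(1+1/r)^r\le e$, then a double sum | Distance from $x^0$, in one line |
| Conclusion | Sum the coupled recursions and reabsorb errors and gradients | $\frac16+\frac23\le 1-\gamma L$ |

### 1.2 Related work

**FL with heterogeneous clients.** Karimireddy et al. (2020) and Yang et al. (2021) analyze FedAvg with separate local and global learning rates under bounded heterogeneity. Huang et al. (2023) replace this assumption by a dependence on the gap between the global minimum and the average of the local minima. Wang et al. (2026) extend that approach to partial participation. In our setting the local objectives need not be bounded below.

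**FL with momentum.** FedAvg-M is the FedCM algorithm of Xu et al. (2021), who assumed bounded gradients and bounded heterogeneity. Cheng et al. (2024) is the closest work to ours. The convergence rates are theirs. We also keep their division of the error into momentum error and drift, and their idea of controlling local gradients through the initial gradients and the movement of the server. Zaccone et al. (2025) extend their result to cyclic participation with a generalized momentum, and Yan et al. (2025) combine momentum with adaptive step sizes. We know of no earlier proof of the main theorem that is simpler than the original.

**Proof techniques.** Our tools are known, and the contribution is the argument that combines them. Closing a loop of inequalities between norms of whole sequences is the small-gain method (Zames, 1966), which Nedić et al. (2017) used in decentralized optimization. The unrolled formula for the momentum error follows Cutkosky and Mehta (2020). The descent inequality that retains the squared step appears in Li et al. (2021), and Fatkhullin et al. (2023) apply it to momentum. Moving the summed drift to the left-hand side is familiar from local SGD (e.g., Wang et al., 2020). So is letting unsampled clients run virtually (e.g., Yang et al., 2021; Wang et al., 2026).

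## 2 Problem setup

The goal is to minimize

$$
f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x):=\mathbb E_{\xi_i\sim\mathcal D_i}[F(x;\xi_i)],\qquad x\in\mathbb R^d,
$$

where $f^*:=\inf f>-\infty$. No relation between the distributions $\mathcal D_i$ is assumed.

**Assumption 1 (Smoothness).** For all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.

**Assumption 2 (Stochastic gradient).** All samples are drawn independently. For all $i,x$, the vector $\nabla F(x;\xi_i)$ has mean $\nabla f_i(x)$, and $\mathbb E\|\nabla F(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

For a fixed initial model $x^0$, write

$$
\Delta:=f(x^0)-f^*,\qquad G_0:=\frac1N\sum_{i=1}^N\|\nabla f_i(x^0)\|^2 .
$$

We exclude the trivial case $\Delta=0$ and read a fraction with zero denominator as $+\infty$. Throughout, $\beta_0\in(0,1]$ is an arbitrary numerical constant, and $\lesssim$ hides only numerical constants.

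## 3 Analyzing FedAvg with momentum

**Algorithm.** FedAvg-M has a momentum coefficient $\beta\in(0,1]$, a local learning rate $\eta>0$ and a global learning rate $\gamma>0$. In round $r=0,\dots,R-1$, client $i$ starts at $x_i^{r,0}=x^r$ and computes

$$
x_i^{r,k+1}=x_i^{r,k}-\eta g_i^{r,k},\qquad g_i^{r,k}=\beta\nabla F(x_i^{r,k};\xi_i^{r,k})+(1-\beta)g^r \tag{1}
$$

for $k=0,\dots,K-1$. The server then sets

$$
g^{r+1}=\frac1{\eta NK}\sum_{i=1}^N\big(x^r-x_i^{r,K}\big),\qquad x^{r+1}=x^r-\gamma g^{r+1}. \tag{2}
$$

**Convergence property.** Our main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $g^0=0$, and suppose that*

$$
\gamma L\le\frac\beta6,\qquad \eta KL\,(1+\beta\gamma LR)\le\frac23 . \tag{3}
$$

*Then FedAvg-M satisfies*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\le\frac{8\Delta}{\gamma R}+\frac{18\beta\sigma^2}{NK}+162\,(\beta\eta KL)^2\Big(\sqrt{G_0}+\frac{\sigma}{\sqrt K}\Big)^2. \tag{4}
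$$

*If in addition*

$$
\begin{gathered}
\beta=\min\Big\{\beta_0,\sqrt{\frac{NKL\Delta}{\sigma^2R}}\Big\},\qquad \gamma=\min\Big\{\frac1{24L},\frac{\beta}{6L}\Big\},\\
\eta KL\lesssim\min\Big\{\Big(\frac{L\Delta}{G_0\beta^3R}\Big)^{1/2},\frac1{(\beta N)^{1/2}}\Big\},
\end{gathered}\tag{5}
$$

*then*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{NKR}}+\frac{L\Delta}{R}. \tag{6}
$$

The proof is in Appendix B.

**Comparison with the original theorem.** Cheng et al. (2024) prove (6) with the same assumptions, initialization, $\beta$ and $\gamma$. They require

$$
\eta KL\lesssim\min\Big\{1,\ \frac1{\beta\gamma LR},\ \Big(\frac{L\Delta}{G_0\beta^3R}\Big)^{1/2},\ \frac1{(\beta N)^{1/2}},\ \frac1{(\beta^3NK)^{1/4}}\Big\}
$$

with a sufficiently small constant. The first two entries, with any constant up to $1/3$, give the condition on $\eta$ in (3). The next two appear in (5), and the last is not needed. The remark ending Appendix B checks that (3) also follows from the explicit numerical conditions in their proof.

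**Constant local learning rate.** Let $\sigma>0$ and $\tau:=NKL\Delta/\sigma^2$. Under (5) we have $\beta^2R\le\tau$, hence $\beta\gamma LR\le\tau/6$ and $\beta^3R\le\tau$. The single choice

$$
\eta KL=\min\Big\{\frac4{6+\tau},\ \sqrt{\frac{L\Delta}{G_0\tau}},\ \frac1{\sqrt N}\Big\}
$$

is therefore admissible for every $R$.

**Intuition on the proof.** Apart from noise and initialization, the direction $g^{r+1}$ differs from $\nabla f(x^r)$ for two reasons. First, it averages gradients from earlier rounds, which costs at most $(\gamma L/\beta)M\le M/6$. Second, the clients drift. Their gradients can grow only if the server moves, so this costs at most $2M/3$. The descent inequality tolerates an error of $(1-\gamma L)M\ge5M/6$, which covers both.

## 4 Analyzing SCAFFOLD with momentum

**Algorithm.** In SCAFFOLD-M (Cheng et al., 2024), round $r$ uses an independent, uniformly random set $\mathcal S_r$ of $S$ clients. These clients replace the direction in (1) by

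$$
g_i^{r,k}=\beta\big(\nabla F(x_i^{r,k};\xi_i^{r,k})-c_i^r+c^r\big)+(1-\beta)g^r,\qquad c^r=\frac1N\sum_{i=1}^Nc_i^r .
$$

The server applies (2) with the average over $\mathcal S_r$ in place of the average over all clients. A sampled client sets $c_i^{r+1}=\frac1K\sum_k\nabla F(x_i^{r,k};\xi_i^{r,k})$, and the others keep $c_i^{r+1}=c_i^r$.

**Convergence property.** One further estimate, for the control variables, gives the following result.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $g^0=0$, and let $c_i^0$ be the average of $B=\lceil NK/(SR)\rceil$ stochastic gradients of $f_i$ at $x^0$. If*

$$
\beta=\min\Big\{\beta_0,\frac S{N^{2/3}},\sqrt{\frac{SKL\Delta}{\sigma^2R}}\Big\},\qquad\gamma=\frac\beta{12L},\qquad\eta KL\le\frac1{20}\min\Big\{1,\frac1{\sqrt{\beta S}}\Big\}, \tag{7}
$$

*then SCAFFOLD-M satisfies*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{SKR}}+\frac{L\Delta}R\Big(1+\frac{N^{2/3}}S\Big).
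$$

The proof is in Appendix C.

**Comparison with the original theorem.** The rate and initialization are those of Theorem 3 of Cheng et al. (2024). That theorem requires $\eta KL\lesssim\min\{S^{-1/2},\beta^{-1}K^{-1/4},S^{1/2}/N\}$, which forces $\eta KL\lesssim N^{-1/2}$. Condition (7) allows $\eta KL=1/20$ once $\beta\le1/S$.

There are two other differences in the parameters. Their statement prints $\gamma=\beta/L$, whereas their proof assumes $\gamma L\le\beta/12$, and we use the latter constant. We also omit a further cap on $\beta$ involving $G_0$, which is not needed.

## 5 Conclusion

The convergence of FedAvg-M under arbitrary heterogeneity follows from one estimate for the server and one for the clients, provided that norms are taken over the whole run before anything is squared. This removes the recursions for client drift and local gradients from the original proof and weakens its conditions on the local learning rate. The server estimate applies unchanged to SCAFFOLD-M.

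## References

- Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-iid federated learning simply and provably. *ICLR*, 2024. arXiv:2306.16504.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.
- K. Huang, X. Li, S. Pu. Distributed stochastic optimization under a general variance condition. arXiv preprint, 2023.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
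- A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 2017.
- J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.
- Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under the ABC variance condition. arXiv:2611.14239, 2026.
- J. Xu, S. Wang, L. Wang, A. C.-C. Yao. FedCM: Federated learning with client-level momentum. arXiv:2106.10874, 2021.
- W. Yan, K. Zhang, X. Wang, X. Cao. Problem-parameter-free federated learning. *ICLR*, 2025.
- H. Yang, M. Fang, J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. *ICLR*, 2021.
- R. Zaccone, S. P. Karimireddy, C. Masone, M. Ciccone. Communication-efficient heterogeneous federated learning with generalized heavy-ball momentum. *TMLR*, 2025.
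- G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 1966.

## A Preliminaries of proofs

For an array of random vectors, define the $L^2$ norm

$$
[\![u_i^{r,k}]\!]:=\Big(\frac1{RNK}\sum_{r=0}^{R-1}\sum_{i=1}^N\sum_{k=0}^{K-1}\mathbb E\|u_i^{r,k}\|^2\Big)^{1/2}.
$$

Indices inside the brackets are dummy indices, and an array that lacks an index is constant in it. A bar denotes the average over $i$ and $k$. Averaging over an index, or subtracting that average, does not increase the norm. All norms below are finite, since Assumptions 1 and 2 imply by induction that every iterate has a finite second moment.

Define the drift and the noise by

$$
\delta_i^{r,k}:=\nabla f_i(x_i^{r,k})-\nabla f_i(x^r),\qquad\varepsilon_i^{r,k}:=\nabla F(x_i^{r,k};\xi_i^{r,k})-\nabla f_i(x_i^{r,k}).
$$

Order the samples lexicographically by $(r,k,i)$. Each $\varepsilon_i^{r,k}$ has mean zero given everything drawn earlier. Distinct noise vectors are therefore *orthogonal*, meaning that their inner product has expectation zero. In particular, the $\bar\varepsilon^r$ are orthogonal and $[\![\bar\varepsilon^r]\!]\le\sigma/\sqrt{NK}$.

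We work with three numbers:

$$
P:=[\![\nabla f(x^r)]\!],\qquad M:=[\![g^{r+1}]\!],\qquad D:=[\![\delta_i^{r,k}]\!].
$$

The theorems are bounds on $P^2$. Put $\lambda:=\eta KL$ and $x^{-1}:=x^0$. Since $g^0=0$, we have $[\![g^r]\!]\le M$ and $[\![x^r-x^{r-1}]\!]\le\gamma M$.

The first lemma is Young's convolution inequality, together with its form for orthogonal terms.

**Lemma 3.** *Let $t$ stand for $r$ or $k$, with the other indices held fixed. Let $w^t=\sum_{j=0}^ta_ju^{t-j}$ for constants $a_j\ge0$. Then $[\![w]\!]\le(\sum_ja_j)[\![u]\!]$. If the $u^t$ are orthogonal, then $[\![w]\!]\le(\sum_ja_j^2)^{1/2}[\![u]\!]$.*

*Proof.* Delaying $u$ by $j$ steps and padding with zeros does not increase its norm. Apply the triangle inequality to the delayed copies. In the second case the copies are orthogonal, so apply Pythagoras' theorem instead. ∎

We use only two kinds of weights. Taking partial sums of a sequence of length $T$ multiplies the norm by at most $T$, or $\sqrt T$ for orthogonal terms. The weights $a_j=(1-\beta)^j$ multiply it by at most $1/\beta$, or $1/\sqrt\beta$ for orthogonal terms.

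**Lemma 4 (Server).** *Suppose that $g^0=0$, $x^{r+1}=x^r-\gamma g^{r+1}$ and*

$$
g^{r+1}=(1-\beta)g^r+\beta\big(\nabla f(x^r)+\bar\delta^r+n^r\big), \tag{8}
$$

*where the $n^r$ are orthogonal. Then*

$$
P^2+(1-\gamma L)M^2\le\frac{2\Delta}{\gamma R}+\Big(\sqrt{\frac{2L\Delta}{\beta R}}+\frac{\gamma L}\beta M+D+\sqrt\beta\,[\![n^r]\!]\Big)^2. \tag{9}
$$

*Proof.* Let $e^r:=g^{r+1}-\nabla f(x^r)$. Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$
f(x^{r+1})\le f(x^r)-\frac\gamma2\Big(\|\nabla f(x^r)\|^2+(1-\gamma L)\|g^{r+1}\|^2-\|e^r\|^2\Big).
$$

Summing over $r$, using $f(x^R)\ge f^*$ and taking expectations, we obtain

$$
P^2+(1-\gamma L)M^2\le\frac{2\Delta}{\gamma R}+[\![e^r]\!]^2 .
$$

It remains to bound $[\![e^r]\!]$. Let $h^r:=(1-\beta)(\nabla f(x^{r-1})-\nabla f(x^r))$, so that $[\![h^r]\!]\le\gamma LM$. Equation (8) says that $e^r=(1-\beta)e^{r-1}+h^r+\beta\bar\delta^r+\beta n^r$, with $e^{-1}=-\nabla f(x^0)$. Thus

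$$
e^r=-(1-\beta)^{r+1}\nabla f(x^0)+\sum_{j=0}^r(1-\beta)^j\big(h^{r-j}+\beta\bar\delta^{r-j}+\beta n^{r-j}\big).
$$

A gradient step from $x^0$ with step size $1/L$ shows that $\|\nabla f(x^0)\|^2\le2L\Delta$. The first term therefore has norm at most $\sqrt{2L\Delta/(\beta R)}$. By Lemma 3, the three sums have norms at most $\gamma LM/\beta$, $D$ and $\sqrt\beta\,[\![n^r]\!]$, respectively. ∎

## B FedAvg with momentum

**Lemma 5 (Clients).** *Let $H:=\sqrt{G_0}+\sigma/\sqrt K$. If $\lambda(1+\beta\gamma LR)\le\frac23$, then FedAvg-M satisfies*

$$
D\le\tfrac23M+3\beta\lambda H .
$$

*Proof.* Since $x^0-x^r=\gamma\sum_{j<r}g^{j+1}$, smoothness and Lemma 3 give

$$
[\![\nabla f_i(x^r)]\!]\le\sqrt{G_0}+\gamma LRM .
$$

Likewise, (1) gives

$$
x^r-x_i^{r,k}=\eta\sum_{j<k}\Big((1-\beta)g^r+\beta\nabla f_i(x^r)+\beta\delta_i^{r,j}+\beta\varepsilon_i^{r,j}\Big).
$$

Use smoothness and Lemma 3 again, with the orthogonal case for the noise:

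$$
D\le L[\![x^r-x_i^{r,k}]\!]\le\lambda(1-\beta+\beta\gamma LR)M+\beta\lambda D+\beta\lambda H .
$$

The coefficient of $M$ is at most $\frac23-\beta\lambda\le\frac23(1-\beta\lambda)$. Move $\beta\lambda D$ to the left and divide by $1-\beta\lambda\ge\frac13$. ∎

**Proof of Theorem 1.** By (2), $g^{r+1}$ is the average of the directions $g_i^{r,k}$. Hence (8) holds with $n^r=\bar\varepsilon^r$. Insert Lemma 5 and $\gamma L\le\beta/6\le1/6$ into (9):

$$
P^2+\frac56M^2\le\frac{2\Delta}{\gamma R}+\Big(\frac56M+A\Big)^2,\qquad A:=\sqrt{\frac{2L\Delta}{\beta R}}+\sqrt{\frac{\beta\sigma^2}{NK}}+3\beta\lambda H .
$$

By convexity, $\big(\frac56M+\frac16\cdot6A\big)^2\le\frac56M^2+6A^2$. The terms in $M$ cancel, leaving

$$
P^2\le\frac{2\Delta}{\gamma R}+6A^2\le\frac{2\Delta}{\gamma R}+\frac{36L\Delta}{\beta R}+\frac{18\beta\sigma^2}{NK}+162(\beta\lambda H)^2 .
$$

Since $L/\beta\le1/(6\gamma)$, this proves (4).

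Under (5) we have

$$
\gamma\ge\frac\beta{24L},\qquad(\beta\lambda)^2G_0\lesssim\frac{L\Delta}{\beta R},\qquad\frac{(\beta\lambda)^2\sigma^2}K\lesssim\frac{\beta\sigma^2}{NK}\le\frac{L\Delta}{\beta R}.
$$

Every term of (4) is thus at most a constant times

$$
\frac{L\Delta}{\beta R}=\max\Big\{\frac{L\Delta}{\beta_0R},\sqrt{\frac{L\Delta\sigma^2}{NKR}}\Big\},
$$

which proves (6). ∎

**Remark (the original constants).** The proof in Appendix B.1 of Cheng et al. (2024) imposes

$$
288e\lambda^2\big((1-\beta)^2+e(\beta\gamma LR)^2\big)\le1,\qquad4\beta\lambda^2\Big(\frac1K+2\beta^2\lambda^2\Big)\le\frac2{NK},
$$

where $e$ is Euler's number. The first condition gives $(1-\beta)\lambda\le\frac1{27}$ and $\lambda\beta\gamma LR\le\frac1{46}$. The second gives $2(\beta\lambda)^2+4(\beta\lambda)^4\le1$, so $\beta\lambda\le\frac35$. These three bounds sum to less than $\frac23$. Thus (3) holds for every local learning rate admitted by that proof.

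## C SCAFFOLD with momentum

For the analysis, let every client run its local steps in every round. Draw $\mathcal S_r$ afterwards and discard the work of the other clients. This leaves the law of the algorithm unchanged and defines $\delta_i^{r,k}$ and $\varepsilon_i^{r,k}$ for all $i$. Put $p:=S/N$, $s:=\sigma/\sqrt K$, and

$$
q_i^r:=c_i^r-\nabla f_i(x^r),\qquad Q:=[\![q_i^r]\!],\qquad w_i^r:=\frac1K\sum_k\big(\delta_i^{r,k}+\varepsilon_i^{r,k}\big).
$$

Then $[\![w_i^r]\!]\le D+s$, and the local direction is

$$
g_i^{r,k}=(1-\beta)g^r+\beta\big(\nabla f(x^r)+\delta_i^{r,k}+\varepsilon_i^{r,k}-(q_i^r-\bar q^r)\big). \tag{10}
$$

**Lemma 6 (Control variables).** *With the initialization of Theorem 2,*

$$
Q\le\frac{2\gamma L}pM+D+2s .
$$

*Proof.* Let $\tilde q_i^r:=c_i^r-\nabla f_i(x^{r-1})$. Since $[\![\tilde q_i^r-q_i^r]\!]\le\gamma LM$, the Cauchy–Schwarz inequality gives $[\![\tilde q_i^r]\!]^2\ge Q^2-2\gamma LMQ$.

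On the other hand, $\tilde q_i^{r+1}$ equals $w_i^r$ with probability $p$ and $q_i^r$ otherwise, and the choice is independent of both vectors. Also $\mathbb E\|\tilde q_i^0\|^2\le\sigma^2/B\le pRs^2$. Hence

$$
[\![\tilde q_i^r]\!]^2\le ps^2+p(D+s)^2+(1-p)Q^2 .
$$

Together these give $Q^2\le(2\gamma LM/p)\,Q+(D+2s)^2$. For $a,b\ge0$, the inequality $Q^2\le aQ+b^2$ implies $Q\le a+b$. ∎

**Proof of Theorem 2.** Let $\rho:=\sqrt{\beta/S}\le1$. The condition $\beta\le S/N^{2/3}$ means $\rho\beta\le p$. Since $\gamma L=\beta/12$, Lemma 6 yields

$$
\rho Q\le\tfrac16M+D+2\rho s. \tag{11}
$$

*Drift.* Summing (10) over the local steps and applying Lemma 3 gives

$$
D\le\lambda\big(M+\beta(P+D+s+Q)\big).
$$

By (7), $\lambda\le1/20$ and $\beta\lambda\le\rho/20$. With (11), we get $20D\le\frac76M+P+2D+3\rho s$, and so

$$
3D\le\tfrac14M+\tfrac16P+\rho s. \tag{12}
$$

*Noise.* Averaging (10) over $k$ and $i\in\mathcal S_r$ gives (8) with $n^r=\bar\varepsilon^r+m^r$, where

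$$
m^r:=\frac1S\sum_{i\in\mathcal S_r}(v_i^r-\bar v^r),\qquad v_i^r:=w_i^r-q_i^r .
$$

Condition on everything drawn before $\mathcal S_r$. The $N$ vectors $v_i^r-\bar v^r$ sum to zero. Hence $m^r$ has mean zero, and two distinct draws without replacement have a non-positive expected inner product. It follows that $[\![m^r]\!]\le[\![v_i^r]\!]/\sqrt S\le(D+s+Q)/\sqrt S$. The $n^r$ are martingale differences, so they are orthogonal. By (11),

$$
\sqrt\beta\,[\![n^r]\!]\le\rho(Q+D+2s)\le\tfrac16M+2D+4\rho s. \tag{13}
$$

*Conclusion.* Let $A:=\sqrt{2L\Delta/(\beta R)}+5\rho s$. Inserting (13) and then (12) into (9), and using convexity, we obtain

$$
P^2+\frac{11}{12}M^2\le\frac{2\Delta}{\gamma R}+\Big(\frac M2+\frac P6+A\Big)^2\le\frac{2\Delta}{\gamma R}+\frac{M^2}2+\frac{P^2}6+3A^2 .
$$

By (7), $(\rho s)^2=\beta\sigma^2/(SK)\le L\Delta/(\beta R)$. Therefore

$$
P^2\lesssim\frac{L\Delta}{\beta R}=\max\Big\{\frac{L\Delta}{\beta_0R},\ \frac{L\Delta N^{2/3}}{SR},\ \sqrt{\frac{L\Delta\sigma^2}{SKR}}\Big\}.\qquad∎
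$$
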